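\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\alt}{\mathrm{alt}}
\newcommand{\la}{\underline{\alpha}}
\newcommand{\ua}{\overline{\alpha}}

\begin{document}

\begin{abstract}
Symbolic models reduce the control of Networked Control Systems (NCS) to problems on finite automata. Borri, Pola and Di Benedetto constructed such a model for possibly unstable nonlinear plants, and related it to the NCS by an approximate simulation and an alternating approximate simulation. In this paper we obtain both relations from one inequality, which says that rounding to the grid is a homomorphism of labelled graphs. We need only what the original proof uses: an incremental Lyapunov function with a modulus of continuity on an invariant state space, a fine grid covering the states and the initial states, and a design parameter $\eta$ no smaller than the precision $\varepsilon$. The last requirement is missing from the printed statement. We weaken it, and we show by an example that it cannot simply be dropped.
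\end{abstract}

\title[Symbolic Models of Networked Control Systems]{Symbolic Models of Unstable Nonlinear\\ Networked Control Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

In a Networked Control System (NCS), plant and controller exchange quantized data over a channel that delays messages and may lose them. Logic specifications can be enforced on such a system by designing the controller on a finite, or symbolic, model. Borri, Pola and Di Benedetto built symbolic models for incrementally stable plants in \cite{HSCC} and removed the stability assumption in \cite{BPD}. Their main result, \cite[Theorem 5.4]{BPD}, compares the system $S(\Sigma)$ describing an NCS $\Sigma$ with a finite system $S_*(\Sigma)$:
\begin{equation}\label{chain}
S_*(\Sigma)\preceq^{\alt}_{\varepsilon}S(\Sigma)\preceq_{\varepsilon}S_*(\Sigma).
\end{equation}
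The work in their proof has two sources:
\begin{itemize}
\item[(i)] States are related through sublevel sets of a Lyapunov function and through agreement of past inputs. This relation must be re-established after each transition, and its initial and output conditions are taken from \cite{HSCC}.
\item[(ii)] Three kinds of sampling step are estimated within a transition, and the argument is run once for each half of (\ref{chain}).
\end{itemize}
The proof given here avoids both:
\begin{itemize}
\item[(i$'$)] It uses only the rounding map, so there is no sublevel set or input history to maintain.
\item[(ii$'$)] It makes one estimate, on one sampling step of the plant. Both halves of (\ref{chain}) are then the same implication, and no external result is needed.
\end{itemize}
It also gives more: the precision in (\ref{chain}) can be taken equal to the rounding error.

The statement in \cite{BPD} needs a correction. Its proof invokes $\varepsilon\le\eta$, where $\eta$ is a design parameter of $S_*(\Sigma)$, but the printed hypothesis does not imply this. Section \ref{sec:example} shows that under the printed hypothesis both halves of (\ref{chain}) can fail. The proof also takes for granted that the grid covers the state space and the initial set, which we record as assumption (H0). We prove (\ref{chain}) for the same two systems in every case where these two requirements hold, and also for a range of parameters with $\eta<\varepsilon$.

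The ingredients are known. The estimate is the one in \cite{BPD}, which adapts \cite[Theorem 4.1]{ZPMT}, and both papers choose successors by rounding. Using the quantizer itself as the relation is the idea of the feedback refinement relations of Reissig, Weber and Rungger \cite{RWR}, applied to NCS in \cite{KRZ}. Zamani, Mazo, Khaled and Abate \cite[Theorem 5.1]{ZMKA} lift a chain like (\ref{chain}), once it is known for the plant, to a different network model. The extended version \cite{TAC} of \cite{BPD} establishes a strong alternating simulation for a revised model; to our recollection it too pairs states with their quantizations, and we claim no priority for that choice. Our contribution is to write the two systems of \cite{BPD} as one construction applied to two graphs, so that the network requires no estimate or case analysis, and to correct the parameter condition.

\section{Notation}

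We write $\Vert\cdot\Vert$ for the infinity norm and $[a;b]$ for the set of integers in $[a,b]$. For $A\subseteq\mathbb{R}^n$ and $\mu>0$ let $[A]_\mu=A\cap\mu\mathbb{Z}^n$. If $A$ is bounded, $\hat\mu_A$ is the shortest side of the smallest box containing it. A $\mathcal{K}_\infty$ function is an increasing homeomorphism of $[0,\infty[$. Let $Y=\bigcup_{N\ge1}(\mathbb{R}^n)^N$. For $x,y\in Y$ put $d(x,y)=\max_i\Vert x_i-y_i\Vert$ if the two tuples have equal length, and $d(x,y)=+\infty$ otherwise.

\section{Networked Control Systems}

We use the model of \cite{HSCC,BPD}. The plant of the NCS $\Sigma$ is
\[
\dot x=f(x,u),\qquad x\in X,\quad x(0)\in X_0\subseteq X,\quad u\in U,
\]
with $X\subseteq\mathbb{R}^n$ and $U\subseteq\mathbb{R}^m$ bounded and $f$ Lipschitz on compact sets. It is forward complete on $X$: the solution $\mathbf{x}(t,x,u)$ from $x\in X$ under a constant input $u\in U$ exists and lies in $X$ for all $t\ge0$.

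The plant is sampled with period $\tau>0$. States and inputs are quantized with steps $\mu_x,\mu_u>0$, where $[U]_{\mu_u}\ne\varnothing$. Delays, dropouts and bandwidth enter only through two integers $1\le N_{\min}\le N_{\max}$, which bound the number of periods for which an input is held.

We make three assumptions.
\begin{itemize}
\item[(H0)] Each point of $X$ is within $\mu_x$ of a point of $[X]_{\mu_x}$, and each point of $X_0$ is within $\mu_x$ of a point of $[X_0]_{\mu_x}$.
\item[(H1)] There are a smooth $V:X\times X\to\mathbb{R}$, a real $\lambda$ and $\mathcal{K}_\infty$ functions $\la,\ua$ such that, for all $x,y\in X$ and $u\in U$,
\begin{gather*}
\la(\Vert x-y\Vert)\le V(x,y)\le\ua(\Vert x-y\Vert),\\
\frac{\partial V}{\partial x}f(x,u)+\frac{\partial V}{\partial y}f(y,u)\le\lambda V(x,y).
\end{gather*}
\item[(H2)] For some $\mathcal{K}_\infty$ function $\gamma$ and all $x,y,z\in X$, $V(x,y)\le V(x,z)+\gamma(\Vert y-z\Vert)$.
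\end{itemize}

Assumptions (H1) and (H2) are those of \cite{BPD}; since $\lambda$ may be positive, they allow unstable plants. Assumption (H0) is used there without being listed. It is asserted for $X$ in \cite[Section 2]{BPD}, and used for $X_0$ in the proof of \cite[Theorem 5.8]{HSCC}, to which \cite{BPD} refers. It holds, for instance, if $X$ and $X_0$ are closed boxes with sides at least $\mu_x$. Some such assumption is necessary: if $X_0$ is nonempty and misses the grid, then $S_*(\Sigma)$ has no initial state and cannot simulate $S(\Sigma)$.

\section{Systems and Approximate Simulation}

A \emph{system} \cite{Tabuada} consists of states, initial states, inputs, transitions $x\xrightarrow{u}x'$ and an output map $H$. All our systems have outputs in $(Y,d)$. A system is \emph{non-blocking} if some transition leaves every state.

\begin{definition}[\cite{GP,PT}, in the form used in \cite{BPD}]\label{def:sim}
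Let $\mathcal{R}$ relate states of a system $S_1$ to states of a system $S_2$, let $\varepsilon\ge0$, and suppose that:
\begin{itemize}
\item[(i)] each initial state of $S_1$ is related to an initial state of $S_2$;
\item[(ii)] $d(H_1(x_1),H_2(x_2))\le\varepsilon$ for all $(x_1,x_2)\in\mathcal{R}$.
\end{itemize}
We call $\mathcal{R}$ an \emph{$\varepsilon$-simulation} from $S_1$ to $S_2$ if, for all $(x_1,x_2)\in\mathcal{R}$,
\begin{itemize}
\item[(iii)] for each $x_1\xrightarrow{u_1}x_1'$ there is some $x_2\xrightarrow{u_2}x_2'$ with $(x_1',x_2')\in\mathcal{R}$.
\end{itemize}
We call it an \emph{alternating $\varepsilon$-simulation} if, for all $(x_1,x_2)\in\mathcal{R}$,
\begin{itemize}
\item[(iii$'$)] for each input $u_1$ there is an input $u_2$ such that, for each $x_2\xrightarrow{u_2}x_2'$, there is some $x_1\xrightarrow{u_1}x_1'$ with $(x_1',x_2')\in\mathcal{R}$.
\end{itemize}
The existence of such a relation is written $S_1\preceq_\varepsilon S_2$ and $S_1\preceq^{\alt}_\varepsilon S_2$, respectively.
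\end{definition}

\section{Symbolic Models for NCS}

We first describe the two systems in (\ref{chain}) by a common construction.

\begin{definition}\label{def:block}
Let $G$ be a directed graph with vertices in $X$ and edges labelled by $[U]_{\mu_u}$. An \emph{$(a,b)$-block} is a walk $(x_1,\dots,x_N)$ in $G$, with $N\in[N_{\min};N_{\max}]$, whose last edge has label $b$ and whose other edges have label $a$. For $N=1$ there is no condition on $a,b$. The system $B(G)$ has:
\begin{itemize}
\item as initial states, the vertices lying in $X_0$;
\item as states, the initial states and the blocks, each being its own output;
\item as inputs, the labels;
\item a transition $x\xrightarrow{u}y$ whenever, for some $a$ and $b$, $x$ is an $(a,b)$-block, $y$ is a $(b,u)$-block, and an edge labelled $b$ leads from the last vertex of $x$ to the first vertex of $y$.
\end{itemize}
\end{definition}

Fix $\eta>0$. Let $G_\tau$ have vertex set $X$, with an edge labelled $u$ from $x$ to $y$ when $y=\mathbf{x}(\tau,x,u)$. Let $G_*$ have vertex set $[X]_{\mu_x}$, with an edge labelled $u$ from $x$ to $y$ when
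\begin{equation}\label{edge}
V(\mathbf{x}(\tau,x,u),y)\le e^{\lambda\tau}\la(\eta)+\gamma(\mu_x).
\end{equation}
Then
\[
S(\Sigma)=B(G_\tau),\qquad S_*(\Sigma)=B(G_*)
\]
are the systems of \cite[Section 5]{BPD}. In the notation used there, $a=u_1^-$, $b=u_1^+=u_2^-$ and $u=u_2^+$.\footnote{As in \cite{BPD}, initial states have no outgoing transitions when $N_{\min}>1$. The proof of Theorem \ref{main} is unchanged if they are allowed to start transitions as blocks of length one.}

The \emph{rounding map} $q:X\to[X]_{\mu_x}$ sends each $x\in X_0$ to a nearest point of $[X_0]_{\mu_x}$, and every other $x$ to a nearest point of $[X]_{\mu_x}$. It fixes the grid points, and (H0) gives
\begin{equation}\label{round}
q(X_0)=[X_0]_{\mu_x},\qquad \rho:=\sup_{x\in X}\Vert q(x)-x\Vert\le\mu_x.
\end{equation}
On tuples, $q$ acts entry by entry. We can now state and prove the main result.

\begin{theorem}\label{main}
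Let $\Sigma$ satisfy (H0)--(H2). Then $S_*(\Sigma)\preceq^{\alt}_{\varepsilon}S(\Sigma)\preceq_{\varepsilon}S_*(\Sigma)$ whenever
\begin{equation}\label{new}
\rho\le\varepsilon\quad\text{and}\quad\ua(\rho)\le\la(\eta).
\end{equation}
In particular, this holds whenever
\begin{equation}\label{old}
\mu_x\le\ua^{-1}(\la(\varepsilon))\quad\text{and}\quad\varepsilon\le\eta.
\end{equation}
\end{theorem}

\begin{proof}
By (H1), $e^{-\lambda t}V$ is nonincreasing along any two solutions with the same input. So if $y=\mathbf{x}(\tau,x,u)$, then (H2), this monotonicity and $V(q(x),x)\le\ua(\rho)\le\la(\eta)$ give, in turn,
\begin{align*}
V(\mathbf{x}(\tau,q(x),u),q(y))
&\le V(\mathbf{x}(\tau,q(x),u),y)+\gamma(\mu_x)\\
&\le e^{\lambda\tau}V(q(x),x)+\gamma(\mu_x)
\le e^{\lambda\tau}\la(\eta)+\gamma(\mu_x).
\end{align*}
Thus $q$ sends each edge of $G_\tau$ to an edge of $G_*$ with the same label. It therefore sends $(a,b)$-blocks to $(a,b)$-blocks and states to states, and
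\begin{equation}\label{hom}
x\xrightarrow{u}y\ \text{ in }S(\Sigma)\quad\Longrightarrow\quad q(x)\xrightarrow{u}q(y)\ \text{ in }S_*(\Sigma).
\end{equation}
Relate each state $x$ of $S(\Sigma)$ to $q(x)$. For this relation and for its inverse, conditions (i) and (ii) of Definition \ref{def:sim} follow from (\ref{round}) and $\rho\le\varepsilon$. With $u_1=u_2$, implication (\ref{hom}) is condition (iii) for the relation and condition (iii$'$) for its inverse. This proves both halves.

Finally, (\ref{old}) implies (\ref{new}), since it gives, for every $x\in X$,
\[
\la(\Vert q(x)-x\Vert)\le V(q(x),x)\le\ua(\rho)\le\ua(\mu_x)\le\la(\varepsilon)\le\la(\eta).\qedhere
\]
\end{proof}

The hypothesis printed in \cite[Theorem 5.4]{BPD} is
\begin{equation}\label{printed}
\mu_x\le\min\{\hat\mu_X,\ua^{-1}(\la(\varepsilon))\}\le\eta,
\end{equation}
and the proof there cites $\varepsilon\le\eta$ as a part of it. With that inequality restored, (\ref{printed}) implies (\ref{old}), so Theorem \ref{main} contains the result.

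Condition (\ref{new}) is strictly weaker than (\ref{old}). For example, \cite[Section 8]{BPD} uses $\varepsilon=0.15$, $\eta=0.11$, $\mu_x=0.02$ and a function $V$ that admits $\la(r)=r^2/2$ and $\ua(r)=3r^2/2$. These values violate $\varepsilon\le\eta$ but satisfy (\ref{new}). When $X_0=X$, the precision $\varepsilon=\rho$ is the best possible, because condition (i) for $S(\Sigma)\preceq_\varepsilon S_*(\Sigma)$, together with (ii), puts every point of $X$ within $\varepsilon$ of the grid.

\section{Robust Symbolic Control Design}

The control result \cite[Theorem 6.4]{BPD} already assumes the restored inequality, and it too follows from (\ref{hom}). Let $\mathcal{R}$ be an alternating $\theta$-simulation from a system $C$ to $S(\Sigma)$. As in \cite{BPD}, the closed loop $S(\Sigma)\times^{\mathcal{R}}_\theta C$ has states $(x,c)\in\mathcal{R}^{-1}$. Such a state has output $x$, and is initial if $x$ and $c$ are. There is a transition $(x,c)\xrightarrow{u}(x',c')$ between two states if $x\xrightarrow{u}x'$ and $c\xrightarrow{v}c'$ for some $v$. A \emph{sub-system} is obtained by discarding some states, initial states, inputs or transitions.

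\begin{corollary}
Let $\Sigma$ satisfy (H0)--(H2), and let $\mu_x\le\ua^{-1}(\la(\theta))$, $\theta\le\eta$ and $\mu_x+\theta\le\varepsilon$. Let $\mathcal{Q}$ be a system, and let $C$ be a non-blocking sub-system of $S_*(\Sigma)$ with $C\preceq^{\alt}_0S_*(\Sigma)$ and $C\preceq_{\mu_x}\mathcal{Q}$. Then there is a largest alternating $\theta$-simulation $\bar{\mathcal{R}}$ from $C$ to $S(\Sigma)$. The closed loop is non-blocking, is nonempty if $\bar{\mathcal{R}}$ is, and satisfies $S(\Sigma)\times^{\bar{\mathcal{R}}}_\theta C\preceq_\varepsilon\mathcal{Q}$.
\end{corollary}

\begin{proof}
Let $\mathcal{R}_0$ and $\mathcal{R}_1$ witness $C\preceq^{\alt}_0S_*(\Sigma)$ and $C\preceq_{\mu_x}\mathcal{Q}$. Condition (\ref{old}) holds with $\theta$ in place of $\varepsilon$, so $\rho\le\theta$ and (\ref{hom}) holds. By (\ref{round}) and (\ref{hom}), $\{(c,x):(c,q(x))\in\mathcal{R}_0\}$ is an alternating $\theta$-simulation from $C$ to $S(\Sigma)$. The union $\bar{\mathcal{R}}$ of all such relations is again one. Relating $(x,c)$ to $p$ when $(c,p)\in\mathcal{R}_1$ gives a $(\theta+\mu_x)$-simulation from the closed loop to $\mathcal{Q}$, by the triangle inequality.

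Now let $(x,c)$ be a state of the closed loop. Some transition $c\xrightarrow{v}c''$ exists, so $c$ is a block, and so is $x$, which has the same length. By forward completeness $x$ has a successor under every input. Condition (iii$'$), applied to $v$, then yields a transition from $(x,c)$.
\end{proof}

Taking for $C$ the maximal such sub-system gives \cite[Theorem 6.4]{BPD}.

\section{An Illustrative Counterexample}\label{sec:example}

We show that (H0)--(H2) and (\ref{printed}) imply neither half of (\ref{chain}). This section is not used in the proofs above. Consider
\[
\dot x=x^3-x,\qquad X=U=[-1,1],\qquad X_0=\{x_0\},\quad x_0=(1+3\cdot10^{-12})^{-1/2},
\]
where the input has no effect, and take $N_{\min}=N_{\max}=1$ and $\mu_u=1$. The interval $X$ is invariant, and the derivative of $x^3-x$ is at most $2$ on it. Hence (H1) and (H2) hold with
\[
V(x,y)=(x-y)^2,\quad\lambda=4,\quad\la(r)=10^{-6}r^2,\quad\ua(r)=r^2,\quad\gamma(r)=4r.
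\]
Choose
\[
e^{2\tau}=10^6,\qquad\varepsilon=0.1,\qquad\eta=10^{-4},\qquad\mu_x=10^{-4}x_0.
\]
Then $\ua^{-1}(\la(\varepsilon))=10^{-4}$ and $\hat\mu_X=2$, so (\ref{printed}) holds. Since $1-x_0<\mu_x/2$, the outermost grid points in $X$ are $\pm x_0$, and (H0) holds with $\rho=\mu_x/2$.

For $x\ne0$, the quantity $z=x^{-2}-1$ satisfies $\dot z=2z$, so each sampling step multiplies it by $10^6$. At $x_0$ we have $z=3\cdot10^{-12}$. Whatever the inputs, $S(\Sigma)$ therefore reaches $z=3$, that is $x=1/2$, after two transitions.

On the other hand, one sampling step takes $\pm x_0$ to points of modulus above $0.99$. Every other nonzero grid point has modulus below $1-10^{-4}$, hence $z>2\cdot10^{-4}$, and is taken to a point of modulus below $201^{-1/2}<0.08$. The origin is fixed. The right side of (\ref{edge}) equals $10^{-2}+4\mu_x<0.11^2$. So every transition of $S_*(\Sigma)$ ends at a point of modulus below $0.19$ or above $0.88$.

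Both systems have $x_0$ as their only initial state. If either half of (\ref{chain}) held, then condition (i), followed by two applications of (iii) or of (iii$'$), would give a transition of $S_*(\Sigma)$ ending within $0.1$ of $1/2$. There is no such transition.

\section{Conclusions}

Under (H0)--(H2) and (\ref{new}), rounding is a homomorphism from the sampled plant to a finite graph. The NCS and its symbolic model are built from walks in these two graphs by the same rule, so both simulation relations of \cite{BPD} follow at once. Condition (\ref{new}) covers all parameters for which the original proof applies, whereas the printed condition (\ref{printed}) alone is not sufficient.

\end{document}
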